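\documentclass[a4paper, 11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Extreme Value Theory for Nearest Neighbor Distances -- A Counting Proof for the GPD Classifier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The GPD classifier of Vignotto and Engelke recognizes unknown objects by estimating a shape parameter from the $k$ smallest distances between a test point and the training data. Their main theorem states that, for a known point in $\mathbb R^p$, this parameter equals $-1/p$ and is estimated consistently. Its proof quotes the consistency of the Hill estimator, which is usually derived from the joint law of order statistics or from a comparison of random and deterministic thresholds. We give a proof that needs neither. The estimator is the integral of a fixed function of the number of training points in a ball, and the theorem follows from the mean and variance of a binomial count by dominated convergence. We also show that positivity of the density at the test point, which the original proof uses tacitly, cannot be dropped, and we find the correct limit without it.
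\end{abstract}

\section{Introduction}

A classifier that stays in use for a long time will eventually meet objects from classes on which it was never trained. Open set classification aims to detect them. For this purpose \citet{ve} introduced the GPD classifier (GPDC), which fits a generalized Pareto distribution to the $k$ largest negated distances between a test point $x_0\in\mathbb R^p$ and $n$ training points with density $f$. The first test of the GPDC compares the fitted shape parameter $\widehat\xi_n$ with $-1/p$. It is justified by their main result \citep[Theorem 4]{ve}: at a known point the true shape parameter is $-1/p$, and $\widehat\xi_n\to-1/p$ in probability whenever $k\to\infty$ and $k/n\to0$.

Our goal is a proof of this result that
\begin{itemize}
\item covers all such sequences $k$, with no smoothness of $f$ beyond continuity;
\item quotes nothing about the Hill estimator, order statistics or regular variation;
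\item needs no separate analysis of the random threshold in the estimator.
\end{itemize}
The idea is that a radius lies below the threshold exactly when the ball of that radius contains at most $k$ training points. The count in a ball therefore determines both whether the ball contributes to the estimator and how much, and it is enough to study one fixed ball at a time.

Section \ref{sec_rel} reviews earlier proofs, and Section \ref{sec_evt} recalls the notion of a shape parameter. Section \ref{sec_orig} describes the original argument and its tacit hypothesis $f(x_0)>0$. Section \ref{sec_proof} contains the new proof, which consists of Lemma \ref{lem_id} and Theorem \ref{thm_main}, followed by an extension to the zeros of $f$.

\section{Related Work}
\label{sec_rel}

Up to its sign, $\widehat\xi_n$ is the estimator of \citet{hill} applied to reciprocal distances. Consistency of the Hill estimator is due to \citet{mason}; see also \citet[Theorem 3.2.2]{hf} and \citet[Section 3.1]{bchz}. These proofs transform the sample to a standard distribution and use R\'enyi's representation of order statistics to obtain an average of independent exponential variables. They then show that the threshold moves into the tail and bound the error caused by the transformation, using Karamata's representation or Potter's bounds. The last bound becomes easy when $f(x_0)>0$, but the other steps remain.

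The reciprocal of $-\widehat\xi_n$ is the intrinsic dimension estimator of \citet{lb}. In that literature one conditions on the threshold and uses the conditional joint law of the smaller distances, typically under a local Poisson model or an exact power law. Recent accounts are \citet{sr} and \citet{ddsc}. For a general continuous density the error of the local model must be controlled as well.

Other proofs avoid the joint law of the order statistics. \citet{hsing} proves laws of large numbers for both counts and logarithmic excesses over deterministic thresholds, and then bounds the effect of passing to the random threshold; see also \citet{stupfler}. The work closest to ours is the tail empirical measure method of \citet{rs}, presented in \citet[Theorem 4.2]{resnick} and used, for instance, by \citet{wr}. It establishes convergence of rescaled counts as random measures, deduces consistency of the threshold, substitutes the random threshold into the first limit, and finally integrates by a truncation argument with a double limit.

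From this last method we take the idea of integrating counts against $dt/t$. It is also classical to write a linear combination of order statistics as the integral of a function of the empirical distribution function \citep[see, e.g.,][]{boos}. Lemma \ref{lem_id} is an instance of that device, and we do not claim the identity as new. Our contribution is to use it to remove the random measures, the consistency of the threshold, the substitution and the double limit from the argument.

\section{Extreme Value Theory}
\label{sec_evt}

A random variable $X$ has \emph{shape parameter} $\xi$ if the maximum of $n$ independent copies of $X$, suitably shifted and scaled, converges in law to the distribution function $\exp\{-(1+\xi z)^{-1/\xi}\}$, $1+\xi z>0$, read as $\exp(-e^{-z})$ if $\xi=0$. There is at most one such $\xi$. For $\xi=-1/\alpha<0$ the limit is, up to location and scale, the reversed Weibull distribution
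\begin{equation}\label{weibull}
W_\alpha(z)=\exp\{-(-z)^\alpha\},\qquad z<0.
\end{equation}
This definition is all that the main theorem requires. The following standard result is used only in Section \ref{sec_zero}, to translate a hypothesis on maxima into one on probabilities of balls.

\begin{theorem}[{\citealp[Theorem 1.2.1]{hf}}]\label{thm_mda}
Let $X$ have upper endpoint zero and shape parameter $\xi$. Then $\xi\le0$. If $\xi<0$, then
$$\lim_{r\downarrow0}\frac{P(X>-tr)}{P(X>-r)}=t^{-1/\xi},\qquad t>0.$$
If $\xi=0$, then there is a positive function $a$ such that
$$\lim_{r\downarrow0}\frac{P\{X>-r+ya(r)\}}{P(X>-r)}=e^{-y},\qquad y\in\mathbb R.$$
\end{theorem}

\section{The Original Argument}
\label{sec_orig}

\subsection{Description of the statistic}

Let $x_1,x_2,\dots$ be independent points with a continuous density $f$ on $\mathbb R^p$, and fix $x_0\in\mathbb R^p$. The distances $D_i=\|x_i-x_0\|$ are copies of a variable $D$ with distribution function $F$. Spheres have zero volume, so $F$ is continuous and $D>0$ almost surely. Write $D_{(1)}\le\dots\le D_{(n)}$ for the first $n$ distances in increasing order. For $1\le k<n$ the statistic of the GPDC is
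\begin{equation}\label{stat}
\widehat\xi_n=\frac1k\sum_{i=1}^k\log\frac{D_{(i)}}{D_{(k+1)}}.
\end{equation}
In the notation of \citet{ve}, $R_{(n+1-i)}=-D_{(i)}$ and the threshold is $u=R_{(n-k)}=-D_{(k+1)}$. They approximate $F(r)$ by $f(x_0)$ times the volume of a ball of radius $r$, infer that $1/D$ has a regularly varying tail, and conclude by citing the consistency of the Hill estimator.

\subsection{Limitation of the statement}
\label{sec_lim}

The original theorem assumes that $x_0\in\mathrm{supp}(f)$ and that $-D$ has a shape parameter. Its proof needs $f(x_0)>0$, that is, it reads the support as the set $\{f>0\}$. The statement, however, describes the support by the weaker property that $-D$ has upper endpoint zero. Under that reading the theorem is false. If $f(x)$ is proportional to $\|x\|^2e^{-\|x\|^2}$ and $x_0=0$, then polar coordinates give $F(r)\sim cr^{p+2}$ as $r\downarrow0$, with $c>0$. The proof of Theorem \ref{thm_main} below, with $p+2$ in place of $p$, shows that the shape parameter and the limit of $\widehat\xi_n$ both equal $-1/(p+2)$.

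We therefore state the condition $f(x_0)>0$ explicitly. A test point drawn from the known classes satisfies it with probability one. The weaker reading is settled in Theorem \ref{thm_zero}.

\section{The Counting Proof}
\label{sec_proof}

\subsection{General setting}

Given a deterministic scale $r_n>0$, define for $t>0$ and $y\in[0,\infty]$
$$N_n(t)=\frac1k\,\#\{i\le n: D_i\le tr_n\},\qquad
\varphi(y)=\begin{cases}y,&\text{if }y\le1,\\0,&\text{if }y>1.\end{cases}$$
Since $kN_n(t)$ is binomial,
\begin{equation}\label{binom}
m_n(t):=E N_n(t)=\frac nkF(tr_n),\qquad \operatorname{Var}N_n(t)\le\frac{m_n(t)}k.
\end{equation}

\begin{lemma}\label{lem_id}
Almost surely, $\displaystyle -\widehat\xi_n=\int_0^\infty\varphi\{N_n(t)\}\,\frac{dt}t$.
\end{lemma}

\begin{proof}
We have
$$\varphi\{N_n(t)\}=\frac1k\sum_{i=1}^k\mathbf 1\{D_{(i)}\le tr_n<D_{(k+1)}\},$$
because both sides equal $N_n(t)$ if $tr_n<D_{(k+1)}$ and both vanish otherwise. The integral of the $i$th indicator against $dt/t$ is $\log(D_{(k+1)}/D_{(i)})$.
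\end{proof}

\subsection{Points of positive density}

\begin{theorem}[{\citealp[Theorem 4]{ve}}]\label{thm_main}
Let $f(x_0)>0$, and let $k=k(n)\to\infty$ with $k/n\to0$. Then $-D$ has shape parameter $-1/p$, and
$$\widehat\xi_n\stackrel{P}{\to}-1/p.$$
\end{theorem}

\begin{proof}
Let $c>0$ be $f(x_0)$ times the volume of the unit ball. By continuity of $f$, the ratio $F(r)/(cr^p)$ tends to $1$ as $r\downarrow0$. Since $F\le1$, it is bounded on $(0,\infty)$ by a constant $C$. For $z>0$,
$$P\Big\{(cn)^{1/p}\max_{i\le n}(-D_i)\le-z\Big\}=\big[1-F\{z(cn)^{-1/p}\}\big]^n\to e^{-z^p},$$
so the shape parameter is $-1/p$ by \eqref{weibull}.

Take $r_n=\{k/(cn)\}^{1/p}$, which tends to zero. Then $m_n(t)\to t^p$ and $m_n(t)\le Ct^p$. By \eqref{binom} and Chebyshev's inequality, $N_n(t)\to t^p$ in probability for each $t>0$. The function $\varphi$ is bounded and is continuous except at $1$, so
$$e_n(t):=E\big|\varphi\{N_n(t)\}-\varphi(t^p)\big|\to0,\qquad t\ne1.$$
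Moreover $e_n(t)\le(C+1)t^p$, since $0\le\varphi(y)\le y$. As $\int_0^2\varphi(t^p)\,dt/t=\int_0^1t^{p-1}\,dt=1/p$, Fubini's theorem and dominated convergence give
\begin{equation}\label{dct}
E\left|\int_0^2\varphi\{N_n(t)\}\,\frac{dt}t-\frac1p\right|\le\int_0^2e_n(t)\,\frac{dt}t\to0.
\end{equation}
With probability tending to one, $N_n(2)>1$. On this event $\varphi\{N_n(t)\}=0$ for all $t\ge2$, so the integral on the left of \eqref{dct} equals $-\widehat\xi_n$ by Lemma \ref{lem_id}.
\end{proof}

This completes the proof of the main theorem. Independence enters the consistency argument only through the variance bound in \eqref{binom}. The argument thus applies unchanged to pairwise independent training data, for which R\'enyi's representation is not available.

\subsection{Points of zero density}
\label{sec_zero}

The same argument gives the limit under the literal hypotheses of \citet{ve}. Only the scale $r_n$ and the dominating function change.

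\begin{theorem}\label{thm_zero}
Suppose that $-D$ has upper endpoint zero and shape parameter $\xi$, and let $k\to\infty$ with $k/n\to0$. Then $\widehat\xi_n\stackrel{P}{\to}\xi$. In particular, $\widehat\xi_n\stackrel{P}{\to}-1/p$ if and only if $\xi=-1/p$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm_mda}, $\xi\le0$. Put $\alpha=1/|\xi|\in(0,\infty]$, and read $t^\infty$ as $0$ for $t<1$ and as $\infty$ for $t>1$. We first check that
\begin{equation}\label{rv}
\lim_{r\downarrow0}F(tr)/F(r)=t^\alpha,\qquad t>0,\ t\ne1.
\end{equation}
For $\xi<0$ this is Theorem \ref{thm_mda}. For $\xi=0$ that theorem gives $F\{r-ya(r)\}/F(r)\to e^{-y}$ for all real $y$. The limit is positive, so for each $y>0$ we have $ya(r)<r$ for small $r$. Hence $a(r)/r\to0$. By monotonicity of $F$, for every $y>0$ the upper limit of $F(tr)/F(r)$ is at most $e^{-y}$ if $t<1$, and its lower limit is at least $e^y$ if $t>1$. This proves \eqref{rv}.

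Choose $r_n$ with $F(r_n)=k/n$. Since $F>0$ on $(0,\infty)$, we have $r_n\to0$, and so $m_n(t)\to t^\alpha$ for $t\ne1$. Chebyshev's inequality again gives $N_n(t)\to t^\alpha$ in probability; when the limit is infinite, use $P\{N_n(t)\le m_n(t)/2\}\le4/\{km_n(t)\}$. Therefore
$$e_n(t):=E\big|\varphi\{N_n(t)\}-\varphi(t^\alpha)\big|\to0,\qquad t\ne1.$$
Fix $0<\beta<\alpha$. By \eqref{rv} there is $\rho>0$ such that $F(r/2)\le2^{-\beta}F(r)$ for $0<r\le\rho$. Once $r_n\le\rho$, iteration yields
$$m_n(t)\le2^{-j\beta}\le(2t)^\beta,\qquad 2^{-j-1}<t\le2^{-j},\quad j=0,1,\dots$$
Together with $0\le\varphi(y)\le\min(y,1)$, this gives $e_n(t)\le2(2t)^\beta$ for $t\in(0,2]$, $t\neq1$. Thus \eqref{dct} holds with $1/\alpha=-\xi$ in place of $1/p$. Since $P\{N_n(2)>1\}\to1$, Lemma \ref{lem_id} finishes the proof as before.
\end{proof}

For $\xi<0$ this proof uses nothing about $D$ except that it is positive and that $F$ is continuous and satisfies \eqref{rv}. Taking $D=1/X$, it proves the consistency of the Hill estimator for every positive variable $X$ with a continuous distribution function and a regularly varying tail of negative index. The simplification is therefore not a product of the special form $F(r)\sim cr^p$.

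Lemma \ref{lem_id} also covers points outside the closed support, where the lower endpoint $d$ of $D$ is positive. Take $r_n=1$. Almost surely $N_n$ vanishes on $(0,d)$, while for each $t>d$ the strong law of large numbers and $n/k\to\infty$ give $N_n(t)\to\infty$ almost surely. Since $0\le\varphi\le1$, it follows that $0\le-\widehat\xi_n\le\log(t/d)$ for all large $n$. Letting $t\downarrow d$ along a sequence shows that $\widehat\xi_n\to0$ almost surely. This is Theorem 5 of \citet{ve}, whose own proof rests on essentially the same bound.

\section{Conclusion}

The limit theorem behind the GPDC follows from one identity, Chebyshev's inequality for a binomial count, and dominated convergence. The function $\varphi$ absorbs the random threshold. Its single jump does no harm because the limiting count $t^p$ equals $1$ at only one radius. The limit is $-1/p$ wherever the training density is positive, and it is $0$ outside the closed support. At the remaining points it is the shape parameter of $-D$ whenever that parameter exists, and this value can differ from $-1/p$.

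\end{document}
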